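# THE LIMITS OF MONOMIAL ELIMINATION FOR SPARSE SOS POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract** The elimination method of Waki and Muramatsu shrinks an SDP relaxation by deleting monomials that occur in no SOS representation. We ask how much more can be deleted if only one representation has to survive. For every $n\ge2$ and all large $d$, we construct an SOS polynomial of degree $2d$ in $n$ variables whose number of terms is bounded independently of $d$, although every SOS representation contains the square of a polynomial with at least $\binom{n+d-c}{n}$ terms. Here $c$ depends only on $n$. Thus, for fixed $n$, no choice of monomials or of blocks of monomials reduces the worst-case matrix order by more than a fraction $O(1/d)$. This holds both without constraints and over the nonnegative orthant. Over the half-line, an exponential reduction is possible: for a nonnegative polynomial with $t$ terms, $O(t^2\log d)$ monomials determined by its support suffice, and $\Omega(t\log(d/t))$ can be necessary. For fixed $t$, this lowers the number of blocks in the sparse Positivstellensatz of Averkov and Scheiderer from $O(d)$ to $O(\log d)$.

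**Keywords:** Semidefinite programming, polynomial optimization, sums of squares, sparsity, facial reduction algorithm

## 1. Introduction

A standard way to prove that a polynomial $f$ is nonnegative where $f_1,\dots,f_m$ are nonnegative is to find sums of squares (SOS) $\sigma_0,\dots,\sigma_m$ with

$$f=\sigma_0+f_1\sigma_1+\cdots+f_m\sigma_m. \tag{1.1}$$

Once the monomials allowed in the squares are fixed, this is a semidefinite programming (SDP) problem. If $f$ has degree $2d$ in $n$ variables, the default choice for $\sigma_0$ has $N(d):=\binom{n+d}{n}$ monomials, however few terms $f$ has.

Several methods shorten this list. In the unconstrained case, one can use the Newton polytope [13] and the elimination method of Kojima *et al.* [10]. Waki and Muramatsu [18] extended the latter to (1.1). They called the extension EEM and showed that it performs part of a facial reduction algorithm (FRA). Related reductions appear in [12, 16]. All these methods keep every representation. Since a certificate needs only one, other methods [17, 20] give up representations in exchange for smaller blocks of monomials.

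In this paper, we study how small the SDP problem can become when $f$ is sparse and one representation must survive. For a single square, a theorem of Schinzel [15] bounds the number of terms of $g$ by a function of the number of terms of $g^2$. One might hope for a similar bound for sums of squares, perhaps with a logarithmic factor.

Our first result rules this out for $n\ge2$. We construct SOS polynomials with a bounded number of terms for which every representation squares a polynomial with at least $N(d-c)$ terms. On these inputs, the best possible monomial elimination saves no more than lowering the relaxation order by a constant would save. The worst-case size left by EEM is therefore asymptotically optimal, including the leading constant. We also give versions for strictly feasible SDP problems, and for forms in at least three variables over a ball at any relaxation order.

Our second result shows that EEM can be improved exponentially for $n=1$ and the constraint $x\ge0$. If $f$ has degree $2d$ and a nonzero constant term, EEM keeps all $2d+1$ monomials. We show that $4t^2\lceil\log_2d\rceil$ suffice when $f$ has $t$ terms, and that the logarithm is necessary. So for a sufficiently large fixed number of terms, the worst-case size of $\sigma_0$ over the orthant is $(1-O(1/d))N(d)$ for $n\ge2$, whereas the worst-case size of the whole representation is $\Theta(\log d)$ for $n=1$.

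The closest earlier work is by Averkov and Scheiderer [2]. They represent univariate polynomials with $t$ terms over the half-line by $O(d)$ blocks of order $\lfloor(t+1)/2\rfloor$. We keep this order and use $O(t^2\log d)$ blocks. Our first result shows that no bound on the order of monomial blocks in terms of $t$ exists in two variables. The earlier lower bounds that we know concern different settings. Averkov [1] treats the whole SOS cone, Lauria and Nordström [11] treat Boolean systems in a growing number of variables, and mediated sets give logarithmic bounds for trinomials [14, 19].

Our construction adapts the Cayley–Bacharach argument of Hilbert [8] (see also [3, 6]) to prevent the squares from vanishing at a prescribed nonreal point. The upper bound uses knot insertion [5] and hierarchical refinement [7] from spline theory.

Section 2 fixes the problem and gives a small example. Section 3 proves the lower bound, and Section 4 relates it to EEM and FRA. Section 5 treats the half-line, and Section 6 lists what remains open. Two proofs are placed in the appendices.

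### 1.1. Notation and symbols

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^n_d=\{\alpha\in\mathbb N^n : |\alpha|\le d\}$, so that $\#(\mathbb N^n_d)=N(d)$. The *support* of a polynomial is the set of exponents of its nonzero terms. We write $\mathbb R_d[x]$ and $\mathbb C_d[x]$ for the polynomials of degree at most $d$, and set $\Omega=(0,\infty)^n$. The imaginary unit is $\mathrm i$. The polynomial $\bar q$ is obtained by conjugating the coefficients of $q$.

## 2. On Our Problem and Two Tools

### 2.1. Our problem

Put $f_0=1$. A *representation* of $f$ with $f_1,\dots,f_m$ is an identity

$$f=\sum_{j=0}^m f_j\sum_k g_{j,k}^2,\qquad g_{j,k}\in\mathbb R[x]. \tag{2.1}$$

It is *unconstrained* if $m=0$. Let $G_j$ be the union over $k$ of the supports of the $g_{j,k}$.

An SDP problem in monomial bases that contains this representation must keep every exponent in $G_j$. If it splits $\sigma_j$ into blocks, the support of each of its squared polynomials lies in one block. Hence a lower bound on the number of terms of a single $g_{j,k}$, valid for all representations, also bounds the largest block.

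### 2.2. Limits and common factors

We use two standard facts.

**Lemma 2.1** *Let $f^{(\nu)}\to f$ in $\mathbb R_{2d}[x]$, and let an unconstrained representation of each $f^{(\nu)}$ be given. After rescaling or dropping squares and passing to a subsequence, these converge termwise to a representation of $f$.*

*Proof:* By Carathéodory's theorem, $f^{(\nu)}$ is a sum of at most $N(2d)$ nonnegative multiples of the given squares. Each summand $g^2$ satisfies $\int_{[0,1]^n}g^2\le\int_{[0,1]^n}f^{(\nu)}$. Thus the polynomials $g$ stay in a compact subset of $\mathbb R_d[x]$. $\square$

Supports can only shrink in such a limit.

**Lemma 2.2** *Let $h\in\mathbb R[x]$ be irreducible and take both signs on an open ball. Then $h$ divides every polynomial that vanishes at the zeros of $h$ in this ball.*

*Proof:* These zeros disconnect the ball, so they form a set of dimension $n-1$ [4, Section 4.5]. The common zeros of two coprime polynomials have dimension at most $n-2$. $\square$

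The following example shows the mechanism behind the lower bound.

**Example 2.3** The Motzkin polynomial $M=1+x^4y^2+x^2y^4-3x^2y^2$ is not SOS, but there is the well-known identity

$$(1+x^2)M=(1-x^2y^2)^2+x^2(1-y^2)^2+x^2y^2(1-x^2)^2 .$$

Let $s=(1+x^2)^2M$ and $h=y+\sum_{l=0}^{D-1}(-x^2)^l$. Then

$$f=sh^2=M\cdot\bigl(y+x^2y+1-(-x^2)^D\bigr)^2$$

is SOS and has at most 40 terms.

By Lemma 2.2, every unconstrained representation has the form $\sum_k(hp_k)^2$, where $\sum_kp_k^2=s$ and $\deg p_k\le5$. Since $M$ is not SOS, some $p_k=\sum_l\pi_l(x)y^l$ is not divisible by $1+x^2$. Choose $l$ with $\pi_l(\mathrm i)\ne0$. For $6\le\gamma\le2D-1$, the coefficient of $x^\gamma y^l$ in $hp_k$ is $\mathrm{Re}(\mathrm i^{-\gamma}\pi_l(\mathrm i))$. It cannot vanish for two consecutive values of $\gamma$. So $hp_k$ has at least $D-3$ terms.

## 3. A Lower Bound in Two or More Variables

Example 2.3 forces monomials along a line. We now force almost all of $\mathbb N^n_d$. Fix $n\ge2$ and set

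$$\delta=n(n+1),\qquad a=3\delta+4,\qquad e=2a-3,\qquad c=(n+1)e+1,$$

$$B_d=\{\alpha\in\mathbb N^n_{d-e} : \alpha_j\ge e\ \text{ for } j=1,\dots,n\}.$$

The set $B_d$ is a translate of $\mathbb N^n_{d-c+1}$.

**Theorem 3.1** *There is a number $t(n)$ such that, for every $d\ge c$, some SOS polynomial $f$ of degree $2d$ with at most $t(n)$ terms has the following property. Let $m\ge0$, and let $f_1,\dots,f_m$ be nonconstant polynomials that are positive on $\Omega$. Then in every representation (2.1), of any degree,*

1. *$G_0\supseteq B_d$, and*
2. *some $g_{0,k}$ has at least $N(d-c)$ terms.*

The theorem covers the unconstrained case and the constraints $x_j\ge0$, with or without their products.

Define $w\in\mathbb C^n$ by $w_j=a+j+\mathrm i$. Put $y_0=1$, $y_j=x_j/w_j$ and

$$V(x)=\prod_{0\le j<l\le n}(y_j-y_l).$$

Every factor of $V$ vanishes at $w$. No factor vanishes at $\bar w$, because the $w_j$ have distinct arguments in $(0,\pi/4)$. The next lemma supplies the replacement for the polynomial $s$ of Example 2.3. It does not involve $d$.

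**Lemma 3.2** *There are an SOS polynomial $s$ of degree $2e$, a finite set $Z\subset\Omega$ and a point $u\in\Omega$ with the following properties.*

1. *The polynomial $s$ is divisible by $(V\bar V)^2$, vanishes on $Z$, and satisfies $s(u)>0$.*
2. *If $p\in\mathbb R_e[x]$ vanishes on $Z$ and at $w$, then $p(u)=0$.*
3. *If $p\in\mathbb R_{e-1}[x]$ vanishes on $Z$, then $p(u)=p(w)=0$.*

The proof is given in Appendix A.

*Proof of Theorem 3.1:* Let $D=d-e$ and define

$$H=\sum_{\gamma\in\mathbb N^n_D}w^{-\gamma}x^\gamma,\qquad h=H+\bar H-\lambda,\qquad f=sh^2,$$

where $\lambda\in\mathbb R_1[x]$ is chosen as follows.

The graph of $H+\bar H$ in $\mathbb C^{n+1}$ is smooth and irreducible of dimension $n\ge2$. By Bertini's theorem [9, Théorème 6.3], its general hyperplane section is reduced and irreducible. Hence $h$ is irreducible for all $\lambda$ outside a proper algebraic subset. The real $\lambda$ for which $h$ takes both signs on a fixed ball in $\Omega$ form a nonempty open set. We choose $\lambda$ with both properties.

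The number $w_1/\bar w_1\in\mathbb Q(\mathrm i)$ differs from $\pm1,\pm\mathrm i$, so it is not a root of unity. Therefore no nonzero power of $w_1$ is real or purely imaginary. In particular, $x_1^D$ occurs in $h$, and $f$ is an SOS polynomial of degree $2d$.

We first count the terms of $f$. The polynomial $H$ is the complete homogeneous symmetric polynomial of degree $D$ in $y_0,\dots,y_n$. By Jacobi's bialternant formula, $VH$ is the determinant with rows $(y_j^{D+n},y_j^{n-1},\dots,y_j,1)$. So $VH$ has at most $(n+1)!$ terms. Thus the number of terms of

$$V\bar Vh=\bar V\cdot VH+V\cdot\overline{VH}-V\bar V\lambda$$

is bounded independently of $d$. The same holds for

$$f=\frac{s}{(V\bar V)^2}\,(V\bar Vh)^2,$$

because the first factor is a fixed polynomial.

Now consider a representation (2.1). All its summands are nonnegative on $\Omega$, so every $g_{j,k}$ vanishes at the zeros of $h$ in $\Omega$. Lemma 2.2 gives $g_{j,k}=hp_{j,k}$, and

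$$s=\sum_{j=0}^m f_j\sum_kp_{j,k}^2. \tag{3.1}$$

Every $p_{j,k}$ vanishes on $Z$. Moreover, $0\le f_jp_{j,k}^2\le s$ on $\Omega$. Restricting to a general ray in $\Omega$ gives $\deg(f_jp_{j,k}^2)\le2e$. Hence $\deg p_{0,k}\le e$, and $\deg p_{j,k}\le e-1$ for $j\ge1$.

By part 3 of Lemma 3.2, the summands of (3.1) with $j\ge1$ vanish at $u$ and $w$. Since $s(u)>0$, some $p_{0,k}$ is nonzero at $u$, and hence at $w$ by part 2. Since $s(w)=0$, we obtain

$$\sum_kp_{0,k}(w)^2=0,\qquad p_{0,k}(w)\ne0\ \text{ for some }k. \tag{3.2}$$

Let $\alpha\in B_d$ and $p=\sum_\beta p_\beta x^\beta\in\mathbb R_e[x]$. Then $\alpha-\beta\in\mathbb N^n_D$ for all $\beta\in\mathbb N^n_e$, and $|\alpha|\ge2e>\deg(\lambda p)$. So the coefficient of $x^\alpha$ in $hp$ is

$$2\,\mathrm{Re}\sum_\beta p_\beta w^{\beta-\alpha}=2\,\mathrm{Re}\bigl(w^{-\alpha}p(w)\bigr). \tag{3.3}$$

If $\alpha\notin G_0$, all the numbers $w^{-\alpha}p_{0,k}(w)$ are purely imaginary. Their squares sum to zero, so they all vanish. This contradicts (3.2) and proves part 1.

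For part 2, fix $k$ with $p_{0,k}(w)\ne0$. No nonzero power of $w_1$ is real. So for $p=p_{0,k}$, the coefficient (3.3) vanishes at most once on each line parallel to the first axis. The number of such lines meeting $B_d$ is $N(d-c+1)-N(d-c)$. Therefore $g_{0,k}$ has at least $N(d-c)$ terms. $\square$

## 4. Consequences for EEM and FRA

Let $f$ be the polynomial just constructed, and let $m=0$. Every squared polynomial lies in $h\,\mathbb R_e[x]$. So a complete FRA reduces the matrix order to at most $N(e)$, which is independent of $d$. In contrast, every reduction that only deletes monomials leaves order at least $N(d-c+1)$. No refinement of the deletion rule of EEM can close this gap.

The next corollary shows that the lower bound survives three changes of setting.

**Corollary 4.1** *Let $f$ be as in Theorem 3.1.*

1. *For all small $\varepsilon>0$, the polynomial $f+\varepsilon(1+\sum_jx_j^{2d})$ has a positive definite Gram matrix indexed by $\mathbb N^n_d$. Both conclusions of Theorem 3.1 hold for all its unconstrained representations.*
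2. *Let $\tilde f=x_0^{2d}f(x/x_0)$, and let $f_1,\dots,f_m\in\mathbb R[x_0,x]$ be positive at the origin. In every representation of $\tilde f$ with $f_1,\dots,f_m$, of any degree, some $g_{j,k}$ has at least $N(d-c)$ terms.*
3. *Let $U\subseteq\mathbb R_d[x]$ be a subspace. Suppose that every SOS polynomial with the same support and coefficient signs as $f$ is a sum of squares of elements of $U$. Then $\dim U\ge N(d-c+1)$.*

*Proof:* For part 1, it is classical that $1+\sum_jx_j^{2d}$ is interior to the SOS cone in $\mathbb R_{2d}[x]$. This gives the positive definite Gram matrix. If one of the conclusions failed for a sequence $\varepsilon\to0$, it would fail for $f$ by Lemma 2.1.

For part 2, let $\mu$ be the least degree of a term in any $g_{j,k}$, and let $g^{[\mu]}_{j,k}$ denote the homogeneous part of degree $\mu$. The lowest part of the representation is $\sum_{j,k}f_j(0)(g^{[\mu]}_{j,k})^2\ne0$, so it equals $\tilde f$. Set $x_0=1$ and apply Theorem 3.1.

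For part 3, choose $\omega\in\mathbb N^n$ so that the weights $\omega^T\alpha$ are distinct on $\mathbb N^n_d$. Choose a basis of $U$ whose highest-weight monomials are distinct. Write $\tau^\omega x=(\tau^{\omega_j}x_j)_j$. Applying the hypothesis to $f(\tau^{-\omega}x)$ shows that $f$ is a sum of squares from $\{g(\tau^\omega x):g\in U\}$ for every $\tau>0$. As $\tau\to\infty$, the transformed basis, suitably normalized, converges to its highest-weight monomials. By Lemma 2.1, $f$ has a representation on these $\dim U$ monomials, and they must include $B_d$. $\square$

**Remark 4.2** Part 2 applies to the unit ball. There, the proof of Theorem 5.6 in [18] shows that EEM at order $d$ leaves at most the $N(d)$ monomials of degree exactly $d$. For $\tilde f$, no higher order allows asymptotically fewer. Part 3 concerns methods that, like EEM, read only supports and signs. Such a method gains nothing asymptotically by using a nonmonomial basis.

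## 5. An Exponential Reduction on the Half-Line

Let $n=m=1$ and $f_1=x$. Suppose that $\deg f=2d$ and $f(0)\ne0$. At order $d$, EEM starts with $G_0=\{0,\dots,d\}$ and $G_1=\{0,\dots,d-1\}$. A deletion requires an exponent outside the support of $f$ to which no off-diagonal Gram entry contributes [18, Lemma 2.3]. Each of $1,\dots,2d-1$ is a sum of two distinct elements of $G_0$, so nothing is deleted. Nevertheless, much smaller sets suffice.

Let $d\ge2$ and $F\subseteq\{0,\dots,2d\}$ with $t=\#(F)\ge3$. Put $k=\lfloor(t-1)/2\rfloor$, $J=\lceil\log_2d\rceil$ and

$$\Lambda_j=\{\gamma\in2^j\mathbb N : \gamma\le2d,\ \operatorname{dist}(\gamma,F)\le4k2^j\}\qquad(0\le j<J).$$

**Theorem 5.1** *A polynomial $f$ with support in $F$ is nonnegative on $[0,\infty)$ if and only if it is a sum of polynomials*

$$x^\gamma q(x^{2^j})^2,\qquad 0\le j<J,\quad\deg q\le k,\quad \gamma+2^j\{0,1,\dots,2\deg q\}\subseteq\Lambda_j. \tag{5.1}$$

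*Consequently, all such $f$ have representations $\sigma_0+x\sigma_1$ on a common set of at most $4t^2\lceil\log_2d\rceil$ monomials in total. The SDP problem can be split into at most that many blocks, each of order at most $k+1$.*

The logarithm cannot be avoided.

**Theorem 5.2** *Let $3\le t\le d$. There is a polynomial of degree at most $2d$ with at most $t$ terms, nonnegative on $[0,\infty)$, such that every representation with $f_1=x$ satisfies*

$$\#(G_0)+\#(G_1)\ge\lfloor t/3\rfloor\log_2(d/t).$$

Theorem 5.2 is proved in Appendix B. For Theorem 5.1, we need a form of knot insertion.

Fix $R=\prod_{\nu=1}^l(x-\rho_\nu)$, where $l\ge1$ and the $\rho_\nu>0$ need not be distinct. By Descartes' rule of signs, a nonzero multiple of $R^2$ has at least $2l+1$ terms. So any $2l$ monomials are linearly independent modulo $R^2$. Hence the multiples of $R^2$ with support in a given set of size $2l+b$ form a space of dimension $b$.

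In particular, for $\#(A)=2l+1$ there is a unique monic multiple $S_A$ of $R^2$ with support $A$. Its coefficients have $2l$ sign changes, so its lowest coefficient is positive.

**Lemma 5.3** *Let $A\subseteq\Xi\subseteq\mathbb N$ and $\#(A)=2l+1$. Then $S_A$ is a nonnegative combination of polynomials $S_{A'}$, where each $A'$ consists of $2l+1$ consecutive elements of $\Xi\cap[\min A,\max A]$.*

*Proof:* We use induction on $\#(\Xi\cap[\min A,\max A])$. If this set equals $A$, there is nothing to prove. Otherwise, take an element $\gamma\notin A$ of it. Let $A^-$ and $A^+$ be obtained from $A\cup\{\gamma\}$ by deleting $\max A$ and $\min A$, respectively.

The polynomials $S_{A^-}$ and $S_{A^+}$ are independent. They therefore span the multiples of $R^2$ supported in $A\cup\{\gamma\}$, and $S_A=\lambda^-S_{A^-}+\lambda^+S_{A^+}$. Comparing highest and lowest coefficients gives $\lambda^+=1$ and $\lambda^->0$. The induction hypothesis applies to both $A^-$ and $A^+$. $\square$

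*Proof of Theorem 5.1:* Sufficiency is clear. For necessity we begin, as in [2], with extreme rays. The polynomials supported in $F$ and nonnegative on $[0,\infty)$ form a closed pointed cone, so we may assume that $f$ spans an extreme ray. Let $A_0$ be its support.

We claim that $f$ has $\#(A_0)-1$ positive roots, counted with multiplicity. Descartes' rule allows no more. If there were fewer, some $g$ supported in $A_0$ and independent of $f$ would vanish at these roots with at least the same multiplicities. Then $g/f$ would be bounded on $(0,\infty)$. So $f\pm\varepsilon g$ would lie in the cone for small $\varepsilon$, contradicting extremality.

All these multiplicities are even. Thus $\#(A_0)=2l+1$ with $l\le k$. If $l=0$, then $f$ has the form (5.1) because $F\subseteq\Lambda_0$. Otherwise, $f$ is a positive multiple of $S_{A_0}$ for a suitable $R$. For an arithmetic progression $A=\gamma+b\{0,\dots,2l\}$, uniqueness gives

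$$S_A=x^\gamma\prod_{\nu=1}^l(x^b-\rho_\nu^b)^2. \tag{5.2}$$

Let $\Xi_j=F\cup2^j\mathbb N$. Call a set $A\subseteq\Xi_j\cap[0,2d]$ of size $2l+1$ *active at level $j$* if it meets $F$ and has diameter at most $2k2^j$. The set $A_0$ is active at level $J$.

Suppose that $A$ is active at level $j+1$, where $0\le j<J$. Apply Lemma 5.3 with $\Xi=\Xi_j$. All points of each resulting set $A'$ lie within distance $4k2^j$ of $F$. There are two cases.

- If $A'\subseteq2^j\mathbb N$, then $A'$ is a progression of step $2^j$ in $\Lambda_j$. By (5.2), $S_{A'}$ has the form (5.1).
- Otherwise, $A'$ meets $F$. The gaps of $\Xi_j$ are at most $2^j$, so $A'$ is active at level $j$.

Only the first case occurs for $j=0$. Descending through the levels gives the decomposition.

Finally, $\#(\Lambda_j)\le t(8k+1)\le4t^2$. Let $\epsilon\in\{0,1\}$ be the parity of $\gamma$. Then (5.1) equals $x^\epsilon\bigl(x^{(\gamma-\epsilon)/2}q(x^{2^j})\bigr)^2$, and every exponent $\alpha$ inside the square satisfies $2\alpha+\epsilon\in\Lambda_j$. This bounds the number of monomials. One block for each pair $(j,\gamma)$ with $\gamma\in\Lambda_j$ gives the last statement. $\square$

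**Example 5.4** The familiar identity

$$x^{2^b}-2^bx+2^b-1=\sum_{j=0}^{b-1}2^{b-1-j}\bigl(x^{2^j}-1\bigr)^2$$

shows the simplest decomposition of this kind. It uses $b+1$ monomials, whereas EEM keeps $2^b+1$.

**Remark 5.5** Applying Theorem 5.1 to $f(x)$ and $f(-x)$ reduces nonnegativity on $\mathbb R$ to SDP feasibility. The reduction takes polynomial time even when the exponents of $f$ are written in binary.

## 6. Concluding Remarks

For a sufficiently large fixed number of terms, we have determined how the number of necessary monomials over the orthant grows with the degree. On the half-line, EEM can be improved from linear to logarithmic size, and no further. In two or more variables, its worst-case size cannot be improved even by a constant factor. This is a worst-case statement with large constants, and it is consistent with the gains reported in [18].

Three questions remain open. First, the bounds in Theorems 5.1 and 5.2 differ by a factor of order $t$ for large $d$. Second, Remark 5.5 uses two half-line certificates, and we do not know whether a single SOS identity of logarithmic size always exists on the whole line. Third, Theorem 3.1 says nothing about exponents near the boundary of $\mathbb N^n_d$. A polynomial with boundedly many terms might force all $N(d)$ monomials.

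## A. A Proof of Lemma 3.2

Let $W=V^2$, which has degree $\delta$.

**The point set.** Let $\mathbf e_j$ be the unit vectors and $\mathbf 1$ their sum. For a parameter $\theta>0$, introduce real affine coordinates by

$$x=\mathrm{Re}\,w+\theta\xi\,\mathbf e_1+\eta\,\mathbf 1+\sum_{j=3}^n\zeta_j\mathbf e_j .$$

The points $w$ and $\bar w$ have $\xi=0$, $\eta=\pm\mathrm i$ and $\zeta=0$. Define

$$P_1=\xi\prod_{l=1}^{a-1}(\xi-1-l^2),\qquad P_2=(\eta^2+1-\xi)\prod_{l=a}^{2a-3}(\eta-l),\qquad P_j=\zeta_j\quad(j\ge3).$$

Their common zero set $\Gamma$ has $a^2$ points. Over each root of $P_1$, the values of $\eta$ are $a,\dots,2a-3$, together with $\pm\mathrm i$ if $\xi=0$ and $\pm l$ if $\xi=1+l^2$. All these roots are simple, so the gradients of $P_1,\dots,P_n$ are independent at each point of $\Gamma$.

The points of $\Gamma$ other than $w,\bar w$ are real. They lie in $\Omega$ because $\xi\ge0$ and $\eta>-a$. Let $u$ be the point with $(\xi,\eta)=(2,1)$, and let $Z=\Gamma\setminus\{u,w,\bar w\}$.

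On the plane $\zeta=0$, each linear factor of $W$ has the form $b_1\theta\xi+b_2(\eta-\mathrm i)$, with $b_1,b_2$ independent of $\theta$. Here $b_2\ne0$, since the factor does not vanish at $\bar w$. For given real $(\xi,\eta)$, the factor vanishes for at most one $\theta$. We fix $\theta$ so that $W$ has no zero on $Z\cup\{u\}$.

The restriction $W_0$ of $W$ to this plane has degree $\delta$. It is coprime to $\bar W_0$, because its linear factors vanish at $w$ and those of $\bar W_0$ do not.

**Interpolation on $\Gamma$.** The highest homogeneous parts of $P_1$ and $P_2$ are $\xi^a$ and $\eta^a$. So the highest parts of the products

$$P_1^{\kappa_1}\cdots P_n^{\kappa_n}\,\xi^k\eta^l\qquad(\kappa\in\mathbb N^n,\ 0\le k,l<a) \tag{A.1}$$

run once through all monomials in $\xi,\eta,\zeta$. For each $r$, the products of degree at most $r$ therefore form a basis of $\mathbb C_r[x]$. We derive four facts.

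(a) *Arbitrary values and gradients on $\Gamma$ are attained by a polynomial of degree at most $3a-2$.*

Lagrange interpolation in $\eta$ and then in $\xi$ shows that the products with $\kappa=0$ interpolate values uniquely. Since the gradients of the $P_j$ are independent, the products with $|\kappa|\le1$ interpolate values and gradients uniquely. Their degrees are at most $3a-2$.

(b) *Let $r\ge a$. If $Q\in\mathbb C_{2r}[x]$ and its gradient vanish on $\Gamma$, then $Q$ is a sum of squares of elements of $\mathbb C_r[x]$ that vanish on $\Gamma$.*

By the uniqueness in (a), $Q$ involves only products (A.1) with $|\kappa|\ge2$. Thus it is a linear combination of polynomials of degree at most $2r$, each equal to some $P_jP_l$ times a monomial. Splitting the monomial writes each summand as $gg'$, where $g,g'\in\mathbb C_r[x]$ vanish on $\Gamma$. Now use $4gg'=(g+g')^2+(\mathrm ig-\mathrm ig')^2$.

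(c) *With $c_z=1/(\partial_\xi P_1(z)\,\partial_\eta P_2(z))$, we have $\sum_{z\in\Gamma}c_zp(z)=0$ for all $p\in\mathbb C_e[x]$.*

This is the Euler–Jacobi relation. By Lagrange's formula, the sum is the coefficient of $\xi^{a-1}\eta^{a-1}$ in the expansion of $p$ in the basis (A.1). That basis element has degree $e+1$.

(d) *If $\sum_{z\in\Gamma}b_zq(z)=0$ for all $q\in\mathbb C_{e-\delta}[x]$, then $b_z=c_zg(z)$ for some $g\in\mathbb C[\xi,\eta]$ of degree at most $\delta$.*

The restrictions of $\mathbb C_r[x]$ to $\Gamma$ form a space of dimension

$$\phi(r)=\#\{(k,l):0\le k,l<a,\ k+l\le r\}.$$

The reflection $(k,l)\mapsto(a-1-k,a-1-l)$ gives $\phi(\delta)+\phi(e-\delta)=a^2$. By (c), the vectors $(c_zg(z))_z$ annihilate $\mathbb C_{e-\delta}[x]$. They form a space of dimension $\phi(\delta)$, so they are the whole annihilator.

**Parts 2 and 3.** The number $c_z$ is real for real $z$, and $c_{\bar w}=\overline{c_w}$. For $p\in\mathbb R_e[x]$ vanishing on $Z$, relation (c) becomes

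$$c_up(u)+2\,\mathrm{Re}\bigl(c_{\bar w}p(\bar w)\bigr)=0. \tag{A.2}$$

This proves part 2. If $\deg p\le e-1$, applying (A.2) to $\xi p$ gives $p(u)=0$. Applying it next to $p$ and $\eta p$ shows that the real and imaginary parts of $c_{\bar w}p(\bar w)$ vanish. This proves part 3.

**Part 1.** We use the following claim.

**Claim 1** *The real-linear map*

$$\mathbb C_{e-\delta}[x]\to\mathbb R^Z\times\mathbb C,\qquad q\mapsto\Bigl(\bigl(\mathrm{Re}(W(z)q(z))\bigr)_{z\in Z},\ q(\bar w)\Bigr)$$

*is surjective.*

*Proof of Claim 1:* Suppose that $\beta_z\in\mathbb R$ and $\mu\in\mathbb C$ satisfy

$$\mathrm{Re}\Bigl(\sum_{z\in Z}\beta_zW(z)q(z)+\mu q(\bar w)\Bigr)=0\qquad\text{for all }q\in\mathbb C_{e-\delta}[x].$$

We must show that they all vanish. Replacing $q$ by $\mathrm iq$ shows that the expression inside the real part is zero. By (d), there is $g\in\mathbb C[\xi,\eta]$ of degree at most $\delta$ with

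$$c_zg(z)=\beta_zW(z)\quad(z\in Z),\qquad g(u)=0,\qquad c_{\bar w}g(\bar w)=\mu .$$

Thus $g/W_0$ is real on $Z$, and $g\bar W_0-\bar gW_0$ vanishes there. This polynomial has degree at most $2\delta<a-2$, while $Z$ contains an $a\times(a-2)$ grid. So it is identically zero. By coprimality and degree, $g$ is a constant multiple of $W_0$. Since $g(u)=0\ne W(u)$, we get $g=0$. Hence $\mu=0$ and all $\beta_z=0$. $\square$

Choose $q_1,q_2\in\mathbb C_{e-\delta}[x]$ with

$$\mathrm{Re}(Wq_1)=\mathrm{Re}(Wq_2)=0\ \text{ on }Z,\qquad q_1(\bar w)=1,\qquad q_2(\bar w)=\mathrm i .$$

Since $a\le e-\delta$, we can add linear combinations of the $P_j$ to make both gradients zero at $\bar w$. Then $q_1^2+q_2^2$ and its gradient vanish at $\bar w$.

The polynomial $\bar W$ is nonzero at every other point of $\Gamma$. By (a), there is therefore $\psi$ of degree at most $3a-2$ such that

$$Q=\bar W\psi-q_1^2-q_2^2$$

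and its gradient vanish on $\Gamma$. The choice of $a$ gives $\delta+3a-2=2(e-\delta)$. By (b), $Q=\sum_{k\ge3}q_k^2$, where the $q_k\in\mathbb C_{e-\delta}[x]$ vanish on $\Gamma$. Thus

$$\sum_{k\ge1}q_k^2=\bar W\psi .$$

Set $p_k=Wq_k+\bar W\bar q_k\in\mathbb R_e[x]$ and $s=\sum_{k\ge1}p_k^2$. Then

$$s=W\bar W\Bigl(W\psi+\bar W\bar\psi+2\sum_{k\ge1}q_k\bar q_k\Bigr),$$

so $(V\bar V)^2$ divides $s$. Every $p_k$ vanishes on $Z$.

Moreover, $p_1(\bar w)=W(\bar w)\ne0$ and $p_2(\bar w)=\mathrm iW(\bar w)$. By (A.2), at least one of $p_1(u)$ and $p_2(u)$ is nonzero, so $s(u)>0$. By part 3, that polynomial has degree exactly $e$. Hence $\deg s=2e$. $\square$

## B. A Proof of Theorem 5.2

A representation $f=\sigma_0+x\sigma_1$ gives an unconstrained representation of $f(z^2)$ with exponent set $2G_0\cup(2G_1+1)$. It suffices to bound the exponent sets of such representations.

Put $K=\lfloor t/3\rfloor$ and $L=\lfloor2d/K\rfloor-1$, so that $L\ge4d/t\ge4$. The trinomial $\tau(x)=x^L-Lx+L-1$ is nonnegative on $[0,\infty)$. We first recall the midpoint argument for a single trinomial (compare [14, 19]).

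**Lemma B.1** *Let $b\in\mathbb N$. The exponent set $G$ of any unconstrained representation of $z^{2b}\tau(z^2)$ lies in $[b,b+L]$ and has at least $\log_2L$ elements.*

*Proof:* Lowest and highest terms of squares cannot cancel, so $\min G=b$ and $\max G=b+L$. The coefficient of $z^{2b+2}$ is negative. Hence $b+1$ is the midpoint of two distinct elements of $G$, which gives $b+2\in G$.

Let $\gamma\in G$ with $b<\gamma<b+L$. The coefficient of $z^{2\gamma}$ is not positive, so $\gamma$ is also the midpoint of two distinct elements of $G$. The larger one, $\gamma'$, satisfies $\gamma-b<\gamma'-b\le2(\gamma-b)$. Starting from $b+2$ and repeating until we reach $b+L$ produces at least $\log_2L$ elements. $\square$

*Proof of Theorem 5.2:* We place $K$ trinomials at different scales. Let

$$b_k=k(L+1),\qquad v_k=\tfrac12\bigl((L+1)k(k-1)+k\bigr),\qquad f_\varepsilon(x)=\sum_{k=0}^{K-1}\varepsilon^{v_k}x^{b_k}\tau(\varepsilon^kx).$$

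For $\varepsilon>0$, this polynomial is nonnegative on $[0,\infty)$, has degree at most $2d$, and has at most $t$ terms.

Fix $l\in\{0,\dots,K-1\}$ and consider $\varepsilon^{lb_l-v_l}f_\varepsilon(\varepsilon^{-l}x)$. For $\gamma\in\{0,1,L\}$, the term $x^{b_k+\gamma}$ carries $\varepsilon$ to the power

$$(k-l)\Bigl(\tfrac12(L+1)(k-l-1)+\gamma+\tfrac12\Bigr).$$

This is zero for $k=l$ and positive otherwise. So the rescaled polynomial tends to $x^{b_l}\tau(x)$ as $\varepsilon\to0$.

For each $\varepsilon$, choose a representation of $f_\varepsilon(z^2)$ with a smallest exponent set. These sets lie in $\{0,\dots,2d\}$, so one set $G$ occurs along a sequence $\varepsilon\to0$. Rescaling preserves supports. By Lemma 2.1, each $z^{2b_l}\tau(z^2)$ has a representation with exponents in $G$. The intervals $[b_l,b_l+L]$ are disjoint, so Lemma B.1 gives

$$\#(G)\ge K\log_2L\ge\lfloor t/3\rfloor\log_2(d/t).$$

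Any $f_\varepsilon$ in this sequence has the required property. $\square$

## References

[1] G. Averkov: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, **3** (2019), 128–151.

[2] G. Averkov and C. Scheiderer: Convex hulls of monomial curves, and a sparse positivstellensatz. arXiv:2303.03826 (2023).

[3] G. Blekherman: Nonnegative polynomials and sums of squares. *Journal of the American Mathematical Society*, **25** (2012), 617–635.

[4] J. Bochnak, M. Coste, and M.-F. Roy: *Real Algebraic Geometry* (Springer, Berlin, 1998).

[5] W. Boehm: Inserting new knots into B-spline curves. *Computer-Aided Design*, **12** (1980), 199–201.

[6] D. Eisenbud, M. Green, and J. Harris: Cayley–Bacharach theorems and conjectures. *Bulletin of the American Mathematical Society*, **33** (1996), 295–324.

[7] D.R. Forsey and R.H. Bartels: Hierarchical B-spline refinement. *Computer Graphics*, **22** (1988), 205–212.

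[8] D. Hilbert: Über die Darstellung definiter Formen als Summe von Formenquadraten. *Mathematische Annalen*, **32** (1888), 342–350.

[9] J.-P. Jouanolou: *Théorèmes de Bertini et Applications* (Birkhäuser, Boston, 1983).

[10] M. Kojima, S. Kim, and H. Waki: Sparsity in sums of squares of polynomials. *Mathematical Programming*, **103** (2005), 45–62.

[11] M. Lauria and J. Nordström: Tight size-degree bounds for sums-of-squares proofs. arXiv:1504.01656 (2015).

[12] F. Permenter and P.A. Parrilo: Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. *Mathematical Programming*, **171** (2018), 1–54.

[13] B. Reznick: Extremal PSD forms with few terms. *Duke Mathematical Journal*, **45** (1978), 363–374.

[14] B. Reznick: Forms derived from the arithmetic-geometric inequality. *Mathematische Annalen*, **283** (1989), 431–464.

[15] A. Schinzel: On the number of terms of a power of a polynomial. *Acta Arithmetica*, **49** (1987), 55–70.

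[16] P. Seiler, Q. Zheng, and G. Balas: Simplification methods for sum-of-squares programs. arXiv:1303.0714 (2013).

[17] H. Waki, S. Kim, M. Kojima, and M. Muramatsu: Sums of squares and semidefinite programming relaxations for polynomial optimization problems with structured sparsity. *SIAM Journal on Optimization*, **17** (2006), 218–242.

[18] H. Waki and M. Muramatsu: An extension of the elimination method for a sparse SOS polynomial. *Journal of the Operations Research Society of Japan*, **54** (2011), 161–190.

[19] J. Wang: Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. *SIAM Journal on Optimization*, **34** (2024), 1490–1514.

[20] J. Wang, V. Magron, and J.B. Lasserre: TSSOS: a moment-SOS hierarchy that exploits term sparsity. *SIAM Journal on Optimization*, **31** (2021), 30–58.
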